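# The Rebate Cost of Logarithmic Regret in Truthful Bandit Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

The known truthful pay-per-click auctions with logarithmic regret occasionally pay an advertiser a very large rebate. This paper determines how large the rebates must be. Consider $k$ agents, $T$ rounds and a gap $\delta$ between the two best agents, and let rebates be at most $B$ times an agent's reported value. For $k\ge3$, the best guarantee of the form "regret at most $G/\delta$" has
$$G=\tilde\Theta\big(k+(k^2T/(1+B)^2)^{1/3}\big).$$
The optimal rate without rebates is therefore $T^{1/3}$, and logarithmic regret becomes possible at $B=\tilde\Theta(\sqrt{T/k})$. The loss is not confined to hard instances: a rebate-free mechanism with worst-case regret $O(T^\gamma)$, $\gamma<1$, has regret $\Omega(T^{1-\gamma}/\log T)$ on every nondegenerate instance. These lower bounds assume only truthfulness in expectation, and the matching mechanisms are truthful for every realization of the clicks. Two agents behave differently. For them, we give a rebate-free mechanism that is truthful in expectation and has the optimal regret $O(\log T/\delta)$.

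**Keywords:** Online Learning · Multi-Armed Bandit · Truthful Mechanisms · Gap-Dependent Regret

## 1 Introduction

### 1.1 Truthful Bandit Auctions

An auctioneer fills one advertising slot in each of $T$ rounds. Each of $k$ agents has a private value per click and an unknown click probability. The auctioneer collects bids once, and observes clicks only for the ads it shows. Its regret is the welfare lost relative to always showing the best ad.

With known values this is a stochastic bandit problem. The worst-case regret is of order $\sqrt{kT}$ [2, 4]. When the best agent leads by $\delta$, regret $O(k\log T/\delta)$ is attainable [3], and the logarithm is necessary [14].

Private values make the problem harder, because truthful prices depend on clicks that were never observed. Deterministic mechanisms that are truthful for every click realization have worst-case regret $\Omega(T^{2/3})$, already for two agents [6]. A similar bound holds for revenue [8].

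Babaioff, Kleinberg and Slivkins [5] overcame this barrier by randomization. With probability $1/(1+B)$, their mechanism lowers an agent's bid and pays her $B$ times her bid for each click. This adds at most $kT/(1+B)$ to the regret. They thus obtain logarithmic regret with $B$ nearly linear in $T$.

### 1.2 Bounded Rebates and Main Results

The best tradeoff between welfare and the variability of payments is posed as an open problem in both [5] and [6]. The maximal rebate is one of the measures of variability listed in [5], where the tradeoff above is conjectured to be optimal for bandit mechanisms. We determine the tradeoff between the maximal rebate and gap-dependent regret. Let $G$ be the smallest number such that a mechanism's regret is at most $G/\delta$ on all instances. The optimal values are as follows.

| Agents | Rebate bound | Optimal $G$ |
|---|---|---|
| $k=2$ | any $B\ge0$ | $\Theta(\log T)$ |
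| $k\ge3$ | $B=0$ | $\tilde\Theta(k^{2/3}T^{1/3})$ |
| $k\ge3$ | any $B\ge0$ | $\tilde\Theta\big(k+(k^2T/(1+B)^2)^{1/3}\big)$ |

Polynomially large rebates are thus necessary for logarithmic regret when $k\ge3$. The required size is about $\sqrt{T/k}$ rather than $T$.

Section 3 proves the lower bounds. Low regret forces the winner's expected payment to track the best competing offer, and this quantity has a kink where two losers are tied. A bounded payment can reproduce the kink only if the tied losers are shown often. Raising a bid cannot reduce an agent's exposure, so the runner-up must be shown often even when there is no tie.

Section 4 gives the matching mechanisms. The general one explores for a random, heavy-tailed time and then charges a bounded unbiased estimate of the threshold price. With two agents there is no kink, and a small held-out sample suffices.

### 1.3 Related Work

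The closest upper bound is that of [5]. Wilkens and Sivan [21] proved its tradeoff optimal among reductions that must handle every monotone allocation rule. As noted in [5, 6], this says nothing about mechanisms designed for bandits.

The closest lower bound is in [6]. A deterministic rule that separates exploration from exploitation and has worst-case regret $O(T^\gamma)$ has regret nearly $T^{2(1-\gamma)}$ on some instance with a constant gap. Our bound covers all randomized mechanisms with bounded rebates, needs no structural assumption, and holds instance by instance.

Other work relaxes the problem by considering myopic bidders [9], approximate incentives [7], or a regret that ignores small gaps [18]. Monotone allocation under adversarial clicks is studied in [22].

Several of our tools have precedents. Designated rounds with nested confidence intervals come from the NewCB rule of [5]. The link between the smoothness of an expectation and the samples needed to realize it is central to Bernoulli factories [11, 13, 17]. Our prices combine randomized truncation [19] with nested bounds, as in [12, 15]. A rare exploration branch was used to compute payments in [6]. The description of a running-minimum index policy as a merge of sorted lists appears in [20].

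## 2 Problem Formulation and Preliminaries

Let $T\ge k\ge2$. Agent $i$ has value $v_i\in(0,1]$ and bids $b_i\in(0,1]$. A *click table* $\rho\in\{0,1\}^{k\times T}$ specifies whether agent $i$ is clicked if shown in round $t$. Its entries are independent, with $\rho_{i,t}\sim\mathrm{Bernoulli}(\mu_i)$.

A mechanism shows one agent per round. Its choices and payments depend on the bids, a random seed, and the clicks it has observed. Let $N_i$, $C_i$ and $P_i$ be the total impressions, clicks and payment of agent $i$. Then $\mathbb E C_i=\mu_i\mathbb E N_i$.

A mechanism is *truthful in expectation* if $b_i=v_i$ maximizes $\mathbb E[v_iC_i-P_i]$ for all $i$, $v_i$, $b_{-i}$ and $\mu$. It is *ex-post truthful* if this holds for every fixed table, with the expectation over the seed alone. The second property implies the first.

A mechanism is *$B$-bounded* if, for all bids, seeds and tables,
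$$-B\,b_iC_i\le P_i\le b_iC_i .$$
The right inequality is individual rationality, and $B=0$ means that there are no rebates. We write $\kappa=1+B$.

For an instance $(b,\mu)$, let $w_i=b_i\mu_i$ and $\Delta_i=\max_jw_j-w_i$. Let $\delta$ be the difference between the two largest $w_i$. The regret under truthful bids is $\mathrm{Reg}(b,\mu)=\sum_i\Delta_i\mathbb EN_i$. With suprema over all instances, define
$$R=\sup\mathrm{Reg},\qquad G=\sup\,\delta\cdot\mathrm{Reg},\qquad S=\sup\sum_i\Delta_i^2\,\mathbb EN_i .$$
The usual analysis of UCB gives $S=O(k\log T)$ [3], and always $G\le S$. All three quantities are at least $1/2$: take unit bids and a unit vector $\mu$, and consider the first round.

We use the standard characterization of truthfulness. Its additive constant vanishes because $0\le b_iC_i-P_i\le\kappa b_iT$.

**Lemma 1** ([1, 16]). *Let a $B$-bounded mechanism be truthful in expectation. Fix $\mu$ and $b_{-i}$, and let $X(u)$ be the value of $\mathbb EC_i$ when agent $i$ bids $u$. Then $X$ is nondecreasing, and*
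$$U_i(b,\mu):=\mathbb E[b_iC_i-P_i]=\int_0^{b_i}X(u)\,du .$$

**Concentration Inequalities.** Let $\hat\mu$ be the mean of $n$ independent $\mathrm{Bernoulli}(\mu)$ variables. Then
$$\Pr[|\hat\mu-\mu|>r]\le2e^{-2nr^2},\tag{1}$$
$$\Pr[|\sqrt{\hat\mu}-\sqrt\mu|>r]\le2e^{-nr^2},\tag{2}$$
$$\Pr[|\hat\mu-\mu|>r]\le2e^{-nr^2/(3z)}\quad\text{if }\mu\le z\text{ and }r\le z.\tag{3}$$
Inequality (1) is Hoeffding's, and it also holds for sampling without replacement [10]. Inequality (2) follows from the Chernoff bound and $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$. Inequality (3) follows from Bernstein's inequality.

## 3 Lower Bounds

Throughout this section, the mechanism is $B$-bounded and truthful in expectation.

### 3.1 The Curvature of the Winner's Utility

The first lemma says that low regret forces the winner's utility close to its value in a second-price auction.

**Lemma 2.** *Suppose $w_1>w:=\max_{j\ne1}w_j$. Then*
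$$|U_1-T(w_1-w)|\le\mathcal E:=\min\{R\ln(eT/R),\ 2\sqrt{ST}\}.$$
*If $k\ge3$ and the two largest of $w_2,\dots,w_k$ differ by at least $\varepsilon>0$, the left side is also at most $2\sqrt{GT}+(G/\varepsilon)\ln(1/\varepsilon)$.*

The second lemma limits how sharply the expectation of a bounded statistic can bend.

**Lemma 3.** *Fix the bids, and let $Y\in[0,A]$ be a function of the seed and the observed history. Let $\mu_j=p\in(0,1)$ and $0<h\le\min\{p,1-p\}$. Let $\mathbb E_\pm$ denote expectation when $\mu_j$ is replaced by $p\pm h$. Then*
$$|\mathbb E_+Y+\mathbb E_-Y-2\mathbb EY|\le\frac{2Ah^2}{p(1-p)}\,\mathbb EN_j .$$

*Proofs.* See Appendix A.

We apply Lemma 3 to $Y=b_1C_1-P_1$, with $A=\kappa T$.

### 3.2 Regret on Every Instance

**Theorem 1.** *Let $k\ge3$, and consider any instance with $w_1>w_2\ge w_3\ge\dots\ge w_k$, $w_3>0$ and $\mu_2<1$. If $8\mathcal E/T<\min\{\delta,\,w_3(1-\mu_2)\}$, then*
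$$\mathrm{Reg}(b,\mu)\ge\frac{\delta\,w_3^2(1-\mu_2)}{32}\cdot\frac{T}{\kappa\,\mathcal E}.$$

*Proof.* Lower the bid of agent 2 to $w_3/\mu_2$, so that she ties with agent 3. Put $x=8\mathcal E/T$ and $h=x\mu_2/w_3$. The hypothesis gives $h\le\mu_2(1-\mu_2)$ and $w_3+x<w_1$.

When her click probability is $\mu_2-h$, $\mu_2$ or $\mu_2+h$, the best offer competing with agent 1 is $w_3$, $w_3$ or $w_3+x$, respectively. By Lemma 2, the second difference of $U_1$ over these three instances has absolute value at least $Tx-4\mathcal E=Tx/2$. Lemma 3 then gives
$$\frac{Tx}{2}\le\frac{2\kappa Th^2}{\mu_2(1-\mu_2)}\,\mathbb EN_2,
\qquad\text{so}\qquad
\mathbb EN_2\ge\frac{w_3^2(1-\mu_2)}{4\kappa x}.$$
By Lemma 1, restoring her original bid does not decrease $\mathbb EN_2$. Each of her impressions costs $\delta$ in regret. ∎

If $R=O(T^\gamma)$ with $\gamma<1$, the hypothesis holds on every such instance once $T$ is large, and
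$$\mathrm{Reg}(b,\mu)=\Omega\big(T^{1-\gamma}/(\kappa\log T)\big).\tag{4}$$
In particular, a rebate-free mechanism with $R=\tilde O(\sqrt T)$ has regret $\tilde\Theta(\sqrt T)$ on all of these instances, however large their gaps.

### 3.3 Uniform Gap-Dependent Regret

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $3\le k\le T/\ln T$,*
$$S\ge c\Big(\frac{k^2T}{\kappa^2}\Big)^{1/3}\qquad\text{and}\qquad G\ge c\Big(\frac{k^2T}{\kappa^2\ln T}\Big)^{1/3}.$$

*Proof.* Let $0<\varepsilon\le1/8$. Take unit bids, $\mu_1=1$, $\mu_2=1/2+\varepsilon$, and $\mu_j=1/2$ for $j\ge3$.

Fix $j\ge3$ and perturb $\mu_j$ by $\pm2\varepsilon$. The best offer competing with agent 1 rises by $\varepsilon$ in one direction and is unchanged in the other. In all three instances, the two best competing offers differ by at least $\varepsilon$.

Suppose one of the error bounds in Lemma 2 is at most $T\varepsilon/8$. The second difference of $U_1$ then has absolute value at least $T\varepsilon/2$, and Lemma 3 gives $\mathbb EN_j\ge1/(64\kappa\varepsilon)$. This holds for every $j\ge3$ on the same unperturbed instance, where $\delta\ge3/8$ and $\Delta_j=1/2$. Since $k-2\ge k/3$,
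$$S\ge G\ge\frac{k}{1024\,\kappa\varepsilon}.\tag{5}$$

For the first claim take $\varepsilon=16\sqrt{S/T}$, so that $2\sqrt{ST}=T\varepsilon/8$. If $\varepsilon\le1/8$, then (5) gives $S^{3/2}\ge2^{-14}k\sqrt T/\kappa$. Otherwise $S\ge2^{-14}T$, which suffices because $k\le T$.

For the second claim take $\varepsilon=32\sqrt{G\ln T/T}$. Since $G\ge1/2$, we have $\varepsilon\ge1/T$. Hence
$$2\sqrt{GT}+(G/\varepsilon)\ln(1/\varepsilon)\le3\sqrt{GT\ln T}\le T\varepsilon/8 .$$
If $\varepsilon\le1/8$, then (5) gives $G^{3/2}\ge2^{-15}k\sqrt{T/\ln T}/\kappa$. Otherwise $G\ge2^{-16}T/\ln T$, which suffices because $k\le T/\ln T$. ∎

Every bandit algorithm also has $G=\Omega(k)$, since the hard instances of [4] have gap $\Theta(\sqrt{k/T})$ and regret $\Omega(\sqrt{kT})$. This completes the lower bounds for $k\ge3$ in Section 1.2.

## 4 Mechanisms with Bounded Rebates

### 4.1 Any Number of Agents

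We begin with the pricing device. For $m\ge0$, let $p_m=2^{-m-1}$ and $F_m=p_0+\dots+p_m$.

**Lemma 4.** *Let $[0,1]\supseteq[\theta_0^-,\theta_0^+]\supseteq\dots\supseteq[\theta_\ell^-,\theta_\ell^+]=\{\theta\}$, with lengths $\omega_m\le p_{m+1}$. Define*
$$c_m=\frac{\theta_m^-}{1-\omega_m},\qquad y_0=c_0,\qquad y_m=\frac{F_mc_m-F_{m-1}c_{m-1}}{p_m}\quad(1\le m\le\ell).$$
*Then $y_m\in[0,1]$ for all $m$, and $\sum_{m\le\ell}p_my_m=F_\ell\,\theta$.*

*Proof.* See Appendix B.

The number $y_m$ uses no interval beyond the $m$-th. It can therefore be charged before $\theta$ is known.

A *schedule* divides the rounds into consecutive, possibly empty, epochs $0,1,2,\dots$ and gives each round $t$ an *owner* $o_t$. We call $\rho_{o_t,t}$ an *owner click*, whether or not it is observed. During epoch 0, the next owner and the end of the epoch may depend on earlier owner clicks. The owner clicks of epoch 0 determine all later owners and epoch lengths. The schedule is cut off at round $T$.

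At the end of epoch $m$, the schedule assigns agent $j$ an interval $I_{j,m}=[a_{j,m},z_{j,m}]\subseteq[0,1]$. It depends only on the owner clicks of epoch 0 and on her own owner clicks through epoch $m$. For every table we require
$$I_{j,m+1}\subseteq I_{j,m},\qquad z_{j,m}>0,\qquad z_{j,m}-a_{j,m}\le\varepsilon_mz_{j,m},\quad\text{where }\varepsilon_m=\kappa2^{-m}/8.\tag{6}$$
Nothing in a schedule depends on the bids.

**Algorithm 1 (Randomly Truncated Exploration).**

1. Draw $M$ with $\Pr[M=m]=p_m$. In epochs $0,\dots,M$, show the owner of each round free of charge.
2. In a round of epoch $\ell+1>M$, let $s_j=z_{j,\ell}$ for the owner and $s_j=a_{j,\ell}$ for every other agent. Show the agent $i$ maximizing $b_is_i$. Break ties in favor of the owner, and then by index.
3. For that round, set $\theta_\ell^\pm=\theta=\max_{j\ne i}b_js_j/s_i$. For $m<\ell$, set
$$\theta_m^-=\frac{\max_{j\ne i}b_ja_{j,m}}{z_{i,m}},\qquad
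\theta_m^+=\min\Big\{b_i,\ \frac{\max_{j\ne i}b_jz_{j,m}}{a_{i,m}}\Big\},$$
where division by zero gives $+\infty$.
4. Identify $[-Bb_i,b_i]$ with $[0,1]$ by the increasing affine map. If the ad is clicked, charge the price corresponding to $y_M$ in Lemma 4.

**Theorem 3.** *For every schedule, Algorithm 1 can be run using observed clicks only. It is $B$-bounded and ex-post truthful.*

*Proof.* See Appendix B.

**Theorem 4.** *Let $n\ge1$ be an integer, $\Lambda=\ln(2T^2)$ and $\eta=128\Lambda/(\kappa n)$. There is a schedule for which*
$$R=O\big(kn\Lambda+\eta T+\sqrt{kT\Lambda}\big),$$
*and, on every instance with $\delta>0$,*
$$\mathrm{Reg}(b,\mu)\le O\big(kn\Lambda+k\Lambda/\delta\big)+4\eta T\,\mathbb I[\delta\le4\eta].$$
*The choice $n=\lceil(T\Lambda/(k\kappa^2))^{1/3}\rceil$ gives*
$$G=O\Big(k\log T+\big(k^2T\log^4T/\kappa^2\big)^{1/3}\Big).$$

*Proof.* See Appendix C.

Thus $\kappa\ge\sqrt{T\log T/k}$ suffices for regret $O(k\log T/\delta)$, while Theorem 2 shows that $\kappa=\Omega(\sqrt{T/k}/\log^2T)$ is necessary.

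The bound (4) is also tight up to logarithms. For fixed $k$ and $\gamma\in[1/2,1)$, take $n=\lceil T^{1-\gamma}\Lambda/\kappa\rceil$. Then $R=\tilde O(T^\gamma)$, and the regret on each fixed instance with $\delta>0$ is $\tilde O(1+T^{1-\gamma}/\kappa)$.

Without rebates, a schedule adapted to the click probabilities removes the factors of $\log T$.

**Theorem 5.** *Let $B=0$, and let $\eta=2^{-Q}$ for an integer $Q\ge1$. There is a schedule for which*
$$S=O\big(k\log k/\eta+\eta^2T\big)\qquad\text{and}\qquad R=O\big(k\log k/\eta+\eta T\big).$$

*Proof.* See Appendix C.

Taking $\eta\asymp(k\log k/T)^{1/3}$ gives $G\le S=O((k\log k)^{2/3}T^{1/3})$. (When $k\log k\gtrsim T$, this bound is trivial.) By Theorem 2, the optimal rebate-free value of $S$ is therefore $\Theta(T^{1/3})$ for every fixed $k\ge3$. Taking $\eta\asymp\sqrt{k\log k/T}$ instead gives $R=O(\sqrt{kT\log k})$.

### 4.2 Two Agents

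Write $j$ for the opponent of agent $i$. Let $\lambda=\lceil3\ln T\rceil$ and $r_\ell=2^{-\ell}$. Divide each agent's successive impressions into batches of sizes $2\lambda4^\ell$, $\ell=1,2,\dots$, and let $H_\ell$ be the total size of the first $\ell$ batches. Let $L$ be the largest integer with $2H_L<T$. If no $L\ge1$ qualifies, then $T\le16\lambda$, and we alternate the agents free of charge.

Let $\alpha_{i,\ell}$ and $\beta_{i,\ell}$ be the click frequencies in the two halves of batch $\ell$. Let $\ell(n)$ be the number of complete batches among the first $n$ impressions, capped at $L$. For $n\ge H_1$, define the index
$$V_i(n)=\min_{1\le\ell\le\ell(n)}(\alpha_{i,\ell}+4r_\ell).$$

**Algorithm 2, main branch (probability $1-1/T$).**

1. Show each agent $H_1$ times free of charge.
2. In every later round, show the agent with the larger product of bid and current index. Break ties in favor of agent 1.
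3. Suppose this is the $n$-th impression of agent $i$, and that agent $j$ has had $n'$ impressions. Put $q=\ell(n')$ and $m=\ell(T-n)\ge q$. The price of a click is
$$\pi_{i,n}=\begin{cases}\theta_{i,n}&\text{if }q=m,\\[4pt]
\min\Big\{b_i,\ \dfrac{b_j(\beta_{j,q}+4r_m)}{V_i(n-1)}\Big\}&\text{if }q<m,\end{cases}
\qquad\text{where }\theta_{i,n}=\frac{b_jV_j(T-n)}{V_i(n-1)}.$$

These prices have a very small bias, which a second branch removes. Given the first $H_L$ click outcomes of each agent, one can simulate the main branch and compute
$$W_i=\sum_{n=H_1+1}^{N_i}(\theta_{i,n}+Z_{i,n}-\pi_{i,n}),\qquad
Z_{i,n}=\mathbb I[q<m]\,\frac{b_j(\beta_{j,q}-\alpha_{j,m})}{V_i(n-1)}.$$
Let $\overline W_i$ be the average of $W_i$ over all reorderings of each agent's $H_L$ outcomes. We make no claim about the running time of this computation.

**Algorithm 2, correction branch (probability $1/T$).**

1. Alternate the agents free of charge for $T-1$ rounds, and compute $\overline W_1$ and $\overline W_2$.
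2. Choose $i$ by a fair coin. If $Tb_i\ge b_j$, show $i$ in the last round at the price $b_j/T+2(T-1)\overline W_i$ per click. Otherwise show $j$ at the price $Tb_i$ per click.

**Theorem 6.** *For $k=2$, Algorithm 2 is $0$-bounded and truthful in expectation, and $G=S=O(\log T)$.*

*Proof.* See Appendix D.

This order is optimal even without incentive constraints [14].

## 5 Conclusion

With three or more agents, truthful and individually rational auctions attain logarithmic regret only when rebates reach about $\sqrt{T/k}$ times the reported value. Without rebates, the optimal gap-dependent rate is $T^{1/3}$. Both statements hold for truthfulness in expectation and for ex-post truthfulness. With two agents, truthfulness in expectation requires no rebates. We have not determined whether two agents also admit an ex-post truthful, rebate-free mechanism with logarithmic regret.

## Appendix A

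*Proof of Lemma 2.* Let $\nu(y)$ be the value of $\mathbb EN_1$ when agent 1 bids $y/\mu_1$. By Lemma 1,
$$U_1-T(w_1-w)=\int_0^w\nu(y)\,dy-\int_w^{w_1}(T-\nu(y))\,dy .$$
Put $x=|y-w|$. Each integrand is an expected number of rounds given to agents whose gap is at least $x$. It therefore lies between $0$ and $\min\{T,R/x,S/x^2\}$. The first claim follows from
$$\int_0^1\min\{T,R/x\}\,dx=R\ln(eT/R),\qquad\int_0^\infty\min\{T,S/x^2\}\,dx=2\sqrt{ST}.$$

Under the additional hypothesis, the instance in which agent 1 offers $y$ has $\delta\ge\min\{x,\varepsilon\}$. Each integrand is then at most $\min\{T,G/x^2\}$ for $x\le\varepsilon$, and at most $G/(\varepsilon x)$ for $x>\varepsilon$. Integration gives the second claim. ∎

*Proof of Lemma 3.* The likelihood ratios of the seed and history under the two perturbations are
$$L_\pm=\Big(1\pm\frac hp\Big)^{C_j}\Big(1\mp\frac h{1-p}\Big)^{N_j-C_j}.$$
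Put $Z=2-L_+-L_-$. Since $0\le L_+L_-\le1$,
$$Z\le2-2\sqrt{L_+L_-}\le2(1-L_+L_-)\le2h^2\Big(\frac{C_j}{p^2}+\frac{N_j-C_j}{(1-p)^2}\Big).$$
The right side is nonnegative and has expectation $2h^2\mathbb EN_j/(p(1-p))$, so this quantity bounds $\mathbb EZ^+$. Since $\mathbb EZ=0$, we have $\mathbb EZ^-=\mathbb EZ^+$. The second difference equals $-\mathbb E[YZ]$, and $|\mathbb E[YZ]|\le A\,\mathbb EZ^+$. ∎

## Appendix B

*Proof of Lemma 4.* We have $c_m\ge0$ and $1-c_m=(1-\theta_m^+)/(1-\omega_m)\ge0$, so $y_0\in[0,1]$. For $m\ge1$,
$$F_mc_m\ge F_m\theta_m^-\ge F_m\theta_{m-1}^-=F_m(1-\omega_{m-1})c_{m-1}\ge F_{m-1}c_{m-1}.$$
The last step uses $F_m\omega_{m-1}\le p_m$. Hence $y_m\ge0$. The reflection $x\mapsto1-x$ replaces $c_m$ by $1-c_m$ and $y_m$ by $1-y_m$, so also $y_m\le1$. The sum telescopes to $F_\ell c_\ell=F_\ell\theta$. ∎

*Proof of Theorem 3.* We check the three claims in turn.

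*Observed clicks suffice.* Call an agent *dropped* once she loses a round that she owns. If this happens to $j$ in epoch $\ell+1$, then $b_jz_{j,\ell}<b_ia_{i,\ell}$ for some $i$. The intervals are nested, so $b_js_j<b_is_i$ in every later round. A dropped agent is thus never a maximizer.

All owner clicks of the other agents have been observed, so their scores are known and the winner can be found among them. The price uses only the brackets $[\theta_m^-,\theta_m^+]$ with $m\le M$. These depend on the bids, the winner, and intervals from epochs up to $M$, all of which are known. This includes the case $M=\ell$, in which every score is known.

*The prices are bounded.* The winner has $s_i>0$, because the owner's score is positive. Also $\theta\le b_i$. Since $s_j\in I_{j,m}$ for $m\le\ell$, the brackets are nested subintervals of $[0,b_i]$ that contain $\theta$.

If $\varepsilon_m<1$, then (6) gives $\theta_m^-\ge(1-\varepsilon_m)^2\theta_m^+$. The bracket therefore has length at most $2\varepsilon_mb_i$, and this bound is trivial if $\varepsilon_m\ge1$. After rescaling, the length is at most $2\varepsilon_m/\kappa=p_{m+1}$. By Lemma 4, every price lies in $[-Bb_i,b_i]$.

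*Truthful bidding is optimal.* Fix the table, an agent $i$ and $b_{-i}$. Free rounds contribute an amount independent of $b_i$. A round $t$ in epoch $\ell+1$ is auctioned exactly when $M\le\ell$, and its scores depend on neither $M$ nor the bids.

If $s_i=0$, agent $i$ cannot win it. Otherwise, by Lemma 4, the auction contributes
$$\rho_{i,t}\,F_\ell\,\mathbb I[i\text{ wins}]\,(v_i-\theta)$$
to her expected utility, where $\theta=\max_{j\ne i}b_js_j/s_i$ is independent of $b_i$. She wins if $b_i>\theta$ and loses if $b_i<\theta$. The bid $v_i$ maximizes every such term. ∎

## Appendix C

For any schedule, let $T_m$ be the length of epoch $m$, and let $d_m$ be the largest length of an interval $I_{j,m}$. Let $\chi=\max_{j,m}\mathrm{dist}(\mu_j,I_{j,m})$, taken over completed epochs, with $\chi=0$ if there are none. Since $M$ is independent of the table, the expected number of free rounds is
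$$D=\mathbb E\sum_m2^{-m}T_m .$$
In an auction of epoch $m+1$, every score satisfies $|s_j-\mu_j|\le d_m+\chi$. The winner $i$ therefore has
$$\Delta_i\le2(d_m+\chi).\tag{7}$$

*Proof of Theorem 4.* In epoch $m$, each agent owns $n2^m$ rounds in a fixed cyclic order. Let $\hat\mu_{j,m}$ be the mean of her owner clicks in that epoch, and let $\sigma_m=\sqrt{\Lambda/(n2^m)}$. Starting from $I_{j,-1}=[0,1]$, put
$$J=I_{j,m-1}\cap\big\{x\in[0,1]:|\sqrt x-\sqrt{\hat\mu_{j,m}}|\le\sigma_m\big\}.$$
If $J$ is empty, set $I_{j,m}=\{z_{j,m-1}\}$. If $J$ violates the length condition in (6), set $I_{j,m}=\{\max J\}$. Otherwise set $I_{j,m}=J$. Both intersected intervals have positive upper endpoints, so (6) holds for every table.

A nonempty $J=[a,z]$ satisfies
$$z-a\le2\sqrt z\,(\sqrt z-\sqrt a)\le4\sqrt z\,\sigma_m,$$
so $d_m\le4\sigma_m$. If $J$ violates the length condition, then $z<(z-a)/\varepsilon_m$. Squaring the last display then gives $z-a\le16\sigma_m^2/\varepsilon_m=\eta$.

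At most $T$ confidence sets are formed. By (2), each contains its $\mu_j$, except on an event of total probability at most $1/T$. That event contributes at most 1 to the regret. Outside it, $I_{j,m}$ contains $\mu_j$ until the first violation, and afterwards it is a fixed point within $\eta$ of $\mu_j$. Hence $\chi\le\eta$.

There are at most $1+\log_2T\le\Lambda$ epochs, so $D\le kn\Lambda$. By (7), an auction of epoch $m+1$ costs at most $\max\{16\sigma_m,4\eta\}$. Moreover,
$$T_{m+1}\sigma_m\le2k\Lambda/\sigma_m .$$
The right side grows geometrically in $m$, and $\sigma_m\ge\sqrt{k\Lambda/T}$ whenever epoch $m$ is completed. Summing gives the bound on $R$.

On an instance with gap $\delta$, each round costs either $0$ or at least $\delta$. An auction of epoch $m+1$ thus costs at most
$$16\sigma_m\mathbb I[16\sigma_m\ge\delta]+4\eta\,\mathbb I[4\eta\ge\delta].$$
The first terms sum to $O(k\Lambda/\delta)$ by the same geometric series. This proves the instance bound. It implies $G=O(kn\Lambda+\eta^2T)$, and substituting the stated $n$ gives the last claim. ∎

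*Proof of Theorem 5.* Each agent starts from $[0,1]$ and performs steps $q=0,\dots,Q-1$. Step $q$ starts with an interval of length $2^{-q}$ and uses
$$n_q=\lceil48\,\bar z\,\Lambda_q4^q\rceil,\qquad\Lambda_q=\ln(2k)+3(Q-q),$$
new owner clicks, with $\bar z$ specified below. It returns the subinterval of length $2^{-q-1}$ whose center is closest to their mean. After the last step, the interval is replaced by its upper endpoint. Lowering the confidence level as the precision grows follows [2].

In epoch 0, the agents take turns. Each performs steps, with $\bar z$ equal to her current upper endpoint $z$, until her interval has length at most $z/9$. In each later epoch, every agent with steps remaining performs one, with $\bar z=z_{j,0}$. The rounds left after all steps belong to agent 1 and form epoch $Q+T$. The epochs in between are empty.

Nestedness gives $z_{j,m}\ge8z_{j,0}/9$. The length of $I_{j,m}$ is therefore at most $2^{-m}z_{j,0}/9\le2^{-m}z_{j,m}/8$. This is a valid schedule, and $d_m\le2^{-m}/8$.

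*Free rounds.* If step $q$ occurs in epoch $m$, then $2^{-m}\bar z\le9\cdot2^{-q}$. For $m=0$, this holds because the stopping condition has not been met. For $m\ge1$, the agent's last step in epoch 0 was step $q-m$, so $z_{j,0}\le9\cdot2^{-(q-m)}$.

Since $\bar z\Lambda_q4^q\ge1$, it follows that $2^{-m}n_q\le441\Lambda_q2^q$. The final epoch contributes at most 1 to $D$. Hence
$$D\le1+441k\sum_{q<Q}\Lambda_q2^q=O(k\log k/\eta).$$

*Estimation error.* Suppose the interval contains $\mu_j$ before step $q$. It still does after the halving if the sample mean is within $2^{-q-2}$ of $\mu_j$. By (3), this fails with conditional probability at most $2e^{-\Lambda_q}=e^{-3(Q-q)}/k$.

If the first failure is at step $q$, all later intervals are within $2^{-q}$ of $\mu_j$. If there is no failure, they are within $\eta$. Therefore
$$\mathbb E\chi^2\le\eta^2+\sum_{q<Q}4^{-q}e^{-3(Q-q)}\le2\eta^2 .$$

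Finally, both $2d_m$ and $8d_m^2$ are at most $2^{-m-1}$. Summing (7) and its square over the rounds gives $R\le2D+3\eta T$ and $S\le2D+16\eta^2T$. ∎

## Appendix D

*Proof of Theorem 6.* The case $T\le16\lambda$ is immediate, so assume $L\ge1$. We may generate clicks from two independent i.i.d. sequences, the $n$-th impression of agent $i$ receiving the outcome $\xi_{i,n}$. This preserves the law of the run for every bid vector. We establish four facts.

*Fact 1. The numbers $\theta_{i,n}$ are the threshold bids of the main branch.*

The indices are nonincreasing, so the main branch merges two sorted lists. For $H_1<n\le T-H_1$, agent $i$ receives an $n$-th impression exactly when that item precedes item $T-n+1$ of agent $j$. Their priorities are $b_iV_i(n-1)$ and $b_jV_j(T-n)$. She therefore receives it if $b_i>\theta_{i,n}$, and does not if $b_i<\theta_{i,n}$. The threshold is independent of $b_i$.

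*Fact 2. In the main branch, charging $\theta_{i,n}$ instead of $\pi_{i,n}$ would raise the expected payment by $\mu_i\mathbb E\overline W_i$.*

The event $\{N_i\ge n\}$ and both prices are determined by $\xi_{i,1},\dots,\xi_{i,n-1}$ and the sequence of $j$. They are thus independent of $\xi_{i,n}$, and the increase is
$$\mu_i\,\mathbb E\sum_{n=H_1+1}^{N_i}(\theta_{i,n}-\pi_{i,n}).$$
Fix $n$ and $q<m=\ell(T-n)$. Consider the event that $i$ receives her $n$-th impression while $j$ has completed exactly $q$ batches. It is determined by the sequence of $i$ and by $\alpha_{j,1},\dots,\alpha_{j,q}$. The difference $\beta_{j,q}-\alpha_{j,m}$ is independent of these variables and has mean zero.

The terms $Z_{i,n}$ therefore contribute nothing to $\mathbb EW_i$, and the increase equals $\mu_i\mathbb EW_i$. Exchangeability gives $\mathbb EW_i=\mathbb E\overline W_i$.

*Fact 3. Call the outcomes regular if there are numbers $\nu_1,\nu_2$ such that $\alpha_{i,\ell}$ and $\beta_{i,\ell}$ are within $r_\ell$ of $\nu_i$ for both agents and all $\ell\le L$. For regular outcomes, $W_i=0$.*

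In this case
$$\alpha_{j,\ell+1}+4r_{\ell+1}\le\nu_j+\tfrac52r_\ell\le\alpha_{j,\ell}+4r_\ell,$$
so each index equals the last term of its minimum. For $q<m$, it follows that
$$\theta_{i,n}+Z_{i,n}=\frac{b_j(\beta_{j,q}+4r_m)}{V_i(n-1)}.$$
Furthermore, $\beta_{j,q}+4r_m\le\nu_j+3r_q\le\alpha_{j,q}+4r_q$, which is the current index of $j$. Since $i$ won the round, the displayed quantity is at most $b_i$, and so it equals $\pi_{i,n}$. The summands with $q=m$ vanish by definition.

*Fact 4. For all outcomes, $|2(T-1)\overline W_i|\le b_j/T$. If $b_i\le b_j/\sqrt T$, then $\overline W_i=0$.*

All indices lie in $[4/\sqrt T,3]$. Hence $\theta_{i,n}>b_j/\sqrt T$, which gives the second claim. The same range gives $|W_i|\le T^{3/2}b_j$.

Now reorder each agent's $H_L$ outcomes uniformly at random, and let $\nu_i$ be their mean. Each of the $4L$ half-batches is a sample without replacement. By (1), the result is irregular with probability at most $8Le^{-2\lambda}\le8LT^{-6}$. Fact 3 and $16L\le T$ give
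$$|2(T-1)\overline W_i|\le16LT^{-7/2}b_j\le b_j/T .$$

*Bounded prices.* In the main branch, prices use observed clicks only, since $V_j(T-n)$ is the current index of $j$ when $q=m$. They lie in $[0,b_i]$.

In the correction branch, the threshold prices $b_j/T$ and $Tb_i$ do not exceed the winner's bid. If $\overline W_i\ne0$, then Fact 4 puts the corrected price in $[0,2b_j/T]$, and $2b_j/T\le b_j/\sqrt T<b_i$.

*Truthfulness.* Whenever $\overline W_i$ can be nonzero, agent $i$ wins the last round if the coin selects her. The correction therefore adds
$$\frac1T\cdot\frac12\cdot\mu_i\cdot2(T-1)\,\mathbb E\overline W_i=\Big(1-\frac1T\Big)\mu_i\,\mathbb E\overline W_i$$
to her expected payment. By Fact 2, this is exactly the shortfall of the main branch. For every bid vector, her expected payment thus equals the one obtained by charging threshold prices in both branches. With those prices, bidding $v_i$ maximizes her utility from each impression.

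*Regret.* The correction branch contributes at most 1 to $S$. By (1), the outcomes are regular with $\nu_i=\mu_i$ except with probability $8LT^{-6}$, and the exception also contributes at most 1.

For such regular outcomes, $\mu_i\le V_i(n)\le\mu_i+5r_{\ell(n)}$. The worse agent can win with an index of level $\ell$ only if $5r_\ell\ge\delta$. If $\ell$ is the last level at which she wins, she receives at most $2H_{\ell+1}$ impressions. This includes $\ell=L$, because $T\le2H_{L+1}$. We have
$$2H_{\ell+1}\le22\lambda4^\ell\le550\lambda/\delta^2 .$$
If she never wins, she receives $8\lambda$ impressions. Hence $S\le550\lambda+2$, and $G=S$ for two agents. ∎
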